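# A sharp power law for the parameters of Clarke consistent smoothing of complementarity problems

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** Smoothing methods for complementarity problems smooth each component of $\min(x,F(x))$ with a one-dimensional kernel. We determine how unequal the smoothing parameters must be, in the worst case, if all limits of the smoothed Jacobians at a given point are to lie in the Clarke generalized Jacobian. For each bounded, even, unimodal kernel with compact support, the answer is governed by an integer $d\geqslant3$, and $d=3$ for the Huber function. If $m$ components have a kink at the point, the parameters can be chosen so that, for all $j$, the $j$-th narrowest smoothing band has width at least a constant times $(j/m)^{1/d}$, relative to the root mean square width. For every large $m$, there are linear problems on which no choice does better, up to a constant factor, for any $j\leqslant m/2$. If a choice violates this bound, then on some solvable problem with the same kinks, local minimizers of the smoothed merit function converge to a point that is not Clarke stationary. We also give a two-step smoothing Levenberg-Marquardt method with unequal parameters whose accumulation points are Clarke stationary for every continuously differentiable $F$.

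**KEYWORDS:** complementarity problem, Clarke generalized Jacobian, gradient consistency, lower bound, smoothing Levenberg-Marquardt method

**MSC2020:** 90C33, 49J52, 65K05

## INTRODUCTION

Let $F:\mathbb R^n\to\mathbb R^n$ be continuously differentiable. The nonlinear complementarity problem (NCP) asks for a vector $x$ with
$$x\geqslant0,\qquad F(x)\geqslant0,\qquad x^{\mathrm T}F(x)=0 .$$
It is called linear (LCP) when $F$ is affine. With $g(x)=x-F(x)$, it is equivalent to
$$H(x):=\min(x,F(x))=x-g(x)_+=0 . \tag{1}$$
Smoothing Levenberg-Marquardt (LM) methods replace $H$ by a smooth map $H_\varepsilon$ and decrease $\Phi_\varepsilon=\frac12\|H_\varepsilon\|^2$ while $\varepsilon\downarrow0$ [1–3].

Song and Gao [1] combined the Chen-Harker-Kanzow-Smale (CHKS) smoothing with the two-step iteration of Fan [4]. Their Theorem 1 asserts that accumulation points are Clarke stationary for $\Phi=\frac12\|H\|^2$. The argument needs limits of $\nabla\Phi_{\varepsilon_k}(x_k)$, as $x_k\to x^*$ and $\varepsilon_k\downarrow0$, to be Clarke subgradients of $\Phi$ at $x^*$. This is their Lemma 4. With one parameter common to all components, that lemma fails already for an LCP in two variables (Example 1). It is therefore natural to ask how far the property can be recovered, and for which smoothing functions, when each component has its own parameter.

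For the smoothing functions of Chen and Mangasarian [5], Chen, Qi and Sun [6] studied Jacobian consistency with the point $x$ held fixed. The strong consistency in [3] also keeps $x$ fixed. Consistency along moving points was studied by Chen [7] and by Burke, Hoheisel and Kanzow [8], who gave calculus rules that preserve it under additional hypotheses. Schechtman [9] proved that limits of gradients of definable, uniformly Lipschitz families form a conservative field, which may be larger than the Clarke subdifferential. Ermoliev, Norkin and Wets [10] showed that convolution in the whole space produces Clarke subgradients, and this idea underlies our positive results. Lower bounds are known for the accuracy of smoothings of the max function [11] and for the oracle cost of deterministic smoothing [12]. We know of no published lower bound on the parameters that consistency requires.

In this paper, we allow the parameters to depend arbitrarily on the problem and on the limit point. Each component may also select its own kernel from a family $\mathcal K$ of even unimodal densities that is uniformly bounded and closed. We attach a dimension $d=d(\mathcal K)\geqslant 3$ to the family, following the multidimensional versions of a distribution studied by Eaton [13] and, in the spherical case, by Schoenberg [14]. It is finite for every single compactly supported kernel.

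Let $\omega_{(1)}\leqslant\dots\leqslant\omega_{(m)}$ be the widths of the smoothing bands around $m$ kinks, and let $\bar\omega$ be their root mean square. When $d<\infty$, Theorems 1 and 3 show that the best worst-case profile of a consistent smoothing is
$$\omega_{(j)}\asymp(j/m)^{1/d}\,\bar\omega,\qquad 1\leqslant j\leqslant m/2 . \tag{2}$$
For the piecewise quadratic Huber smoothing, used by Zang [15], the narrowest band must thus be thinner than $\bar\omega$ by a factor of order $m^{1/3}$ in the worst case, and this order suffices. Theorem 2 shows how a two-step LM method can use such parameters without knowing the limit point.

## PRELIMINARIES

In this section, we fix the class of smoothings and define the quantities in (2).

Norms are Euclidean unless indicated. The set $\partial_{\mathrm B}H(x)$ consists of all limits of $H'(y)$ as $y\to x$ through points of differentiability, and $\partial_{\mathrm{Cl}}H(x)$ is its convex hull. The chain rule [16, Theorem 2.6.6] gives
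$$\partial_{\mathrm{Cl}}\Phi(x)=\{V^{\mathrm T}H(x):V\in\partial_{\mathrm{Cl}}H(x)\}. \tag{3}$$

A *kernel* is a bounded even probability density $\rho$ that is nonincreasing on $[0,\infty)$. We fix its scale by $\mathbb E|\xi|=1$, where $\xi$ has density $\rho$. Put
$$P(t)=\Pr(\xi<t),\qquad\psi(t)=\mathbb E(t-\xi)_+ .$$
Then $\psi'=P$. The difference $\psi(t)-t_+=\psi(-|t|)$ lies in $[0,\frac12]$ and tends to zero as $|t|\to\infty$. The CHKS function corresponds to $\psi(t)=\frac12(t+\sqrt{1+t^2})$, and the Huber function to the uniform density on $[-2,2]$.

**Assumption 1** All kernels belong to a nonempty family $\mathcal K$ that is closed under convergence in distribution and whose members are bounded by a common constant $L\geqslant1$.

Every finite family satisfies this assumption. By Markov's inequality and the bound on the density,
$$1-\frac1{2t}\leqslant P(t)\leqslant\frac12+Lt\qquad(t>0). \tag{4}$$
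Hence every sequence in $\mathcal K$ has a subsequence whose distribution functions converge uniformly to that of a member of $\mathcal K$. Also $P(2)-P(1/(8L))\geqslant\frac18$, so monotonicity gives
$$\rho(t)\geqslant1/16\qquad\text{for }|t|\leqslant1/(8L). \tag{5}$$

Given kernels $\rho_i\in\mathcal K$ and a positive vector $\mu$, define
$$H_{\mu,i}(x)=x_i-\mu_i\psi_i\big(g_i(x)/\mu_i\big),\qquad\Phi_\mu=\tfrac12\|H_\mu\|^2 .$$
Then $\|H_\mu(x)-H(x)\|\leqslant\frac12\|\mu\|$ and
$$\nabla H_{\mu,i}(x)=e_i-P_i\big(g_i(x)/\mu_i\big)\nabla g_i(x). \tag{6}$$

A *smoothing* is a choice of kernels $\rho_i\in\mathcal K$ and constant weights $w_i>0$, used with $\mu=\varepsilon w$. It is *consistent at* $x^*$ if
$$\operatorname{dist}\big(H'_{\varepsilon w}(x),\partial_{\mathrm{Cl}}H(x^*)\big)\to0\qquad\text{as }x\to x^*,\ \varepsilon\downarrow0 .$$
We call $x^*$ a *spurious limit* if $0\notin\partial_{\mathrm{Cl}}\Phi(x^*)$ although $\Phi_{\varepsilon w}$ has, for all small $\varepsilon$, a local minimizer $x(\varepsilon)$ with $x(\varepsilon)\to x^*$. By (3), consistency excludes this.

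The *kinks* at $x^*$ are the indices in
$$I=\{i:\ g_i(x^*)=0,\ a_i:=\nabla g_i(x^*)\ne0\}.$$
Kink $i$ is smoothed over a band around $\{g_i=0\}$ whose thickness is of order $\varepsilon w_i/\|a_i\|$. We therefore call $\omega_i=w_i/\|a_i\|$ its *width*. With $m=|I|$, let $\omega_{(j)}$ be the $j$-th smallest width and let $\bar\omega^2=m^{-1}\sum_{i\in I}\omega_i^2$.

Finally, a random vector $W\in\mathbb R^r$ is a *$\mathcal K$-vector* if, for every $a\ne0$, there is $N(a)>0$ such that $a\cdot W/N(a)$ has a density in $\mathcal K$. In that case $N(a)=\mathbb E|a\cdot W|$ is a norm. Images of $\mathcal K$-vectors under surjective linear maps are again $\mathcal K$-vectors. Define
$$d(\mathcal K)=\sup\{r:\text{ there is a $\mathcal K$-vector in }\mathbb R^r\}.$$

**Lemma 1** *(a) Every kernel is the density of a coordinate of a rotation invariant random vector in $\mathbb R^3$. Thus $d(\mathcal K)\geqslant3$.*

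*(b) If every kernel in $\mathcal K$ has compact support and satisfies $\xi^2\leqslant\Lambda\,\mathbb E\xi^2$ almost surely, then $d(\mathcal K)\leqslant\Lambda$.*

*Proof:* (a) A kernel is a mixture of uniform densities on intervals $[-t,t]$. By Archimedes' theorem, each of these is the density of a coordinate of a uniform point on the sphere of radius $t$ in $\mathbb R^3$. Take the same mixture of spheres.

(b) Let $W\in\mathbb R^r$ be a $\mathcal K$-vector. After a linear change of variables, $\mathbb EWW^{\mathrm T}$ is the identity. Then almost surely $(a\cdot W)^2\leqslant\Lambda$ for all $a$ in a countable dense set of unit vectors. Hence $r=\mathbb E\|W\|^2\leqslant\Lambda$. □

## ALGORITHM AND ITS GLOBAL CONVERGENCE

In this section, we construct consistent smoothings with the profile (2) and use them in a two-step LM method. The first lemma is a local form of the averaging argument in [10].

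**Lemma 2** *Let $x_k\to x^*$, $\varepsilon_k\to0^+$ and $0<\mu^k\to0$, with $\mu_i^k/\varepsilon_k\to w_i>0$ for $i\in I$. Suppose that there is a random vector $W\in\mathbb R^n$ such that $a_i\cdot W/w_i$ has density $\rho_i$ for each $i\in I$. Then $\operatorname{dist}(H'_{\mu^k}(x_k),\partial_{\mathrm{Cl}}H(x^*))\to0$.*

*Proof:* It suffices to treat subsequences along which $g_i(x_k)/\varepsilon_k\to b_i\in[-\infty,\infty]$ for all $i\in I$. By (6), $H'_{\mu^k}(x_k)$ then converges. For $i\in I$, its limiting row is
$$e_i-\Pr(a_i\cdot W<b_i)\,a_i .$$
For $i\notin I$, the limiting row is $e_i-\mathbf 1[g_i(x^*)>0]\nabla g_i(x^*)$, which is the $i$-th row of every element of $\partial_{\mathrm B}H(x^*)$.

Fix $u$ with $a_i\cdot u\ne b_i$ for all $i\in I$. Almost every value of $W$ has this property. By Rademacher's theorem, $H$ is differentiable at some $y_k$ within distance $\varepsilon_k^2$ of $x_k-\varepsilon_ku$. Since $g$ is continuously differentiable, $g_i(y_k)/\varepsilon_k\to b_i-a_i\cdot u\neq0$ for $i\in I$. Thus $H'(y_k)$ converges to a matrix $V(u)\in\partial_{\mathrm B}H(x^*)$ whose row $i\in I$ is $e_i-\mathbf 1[a_i\cdot u<b_i]a_i$. The limit of $H'_{\mu^k}(x_k)$ is therefore $\mathbb EV(W)\in\partial_{\mathrm{Cl}}H(x^*)$. □

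Next we need a projection that makes few vectors short, at every scale at once. A union bound over the scales would lose a logarithm. We avoid this loss by using the standard heat kernel martingale.

**Lemma 3** *Let $u_1,\dots,u_m\in\mathbb R^n$ be unit vectors, let $r\geqslant3$, and let $G\in\mathbb R^{r\times n}$ have independent standard normal entries. With probability at least $1/4$,*
$$\|G\|_{\mathrm F}^2\leqslant4rn,\qquad\frac1m\sum_i\|Gu_i\|^2\leqslant4r,\qquad\|Gu\|_{(j)}\geqslant\frac1{25}\Big(\frac jm\Big)^{1/r}\quad(1\leqslant j\leqslant m), \tag{7}$$
*where $\|Gu\|_{(j)}$ is the $j$-th smallest of the numbers $\|Gu_i\|$.*

*Proof:* Each of the first two inequalities fails with probability at most $1/4$. Write $G=G_1$, where $G_t$ is a standard Brownian motion in $\mathbb R^{r\times n}$. By the semigroup property of Gaussian densities,
$$M_t=\frac1m\sum_i(1-t)^{-r/2}\exp\Big(-\frac{\|G_tu_i\|^2}{2(1-t)}\Big),\qquad0\leqslant t<1,$$
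is a nonnegative martingale with $M_0=1$.

Put $\theta_j=(j/m)^{1/r}/25$ and $t_j=1-\theta_j^2$. The bridge $B_t=G_t-tG$ is independent of $G$, and $\mathbb E\|B_{t_j}u_i\|^2\leqslant r\theta_j^2$.

Condition on a value of $G$ for which the last condition in (7) fails, and let $j$ be the first index at which it fails. Select $j$ vectors with $\|Gu_i\|<\theta_j$. With conditional probability at least $1/2$, the mean of $\|B_{t_j}u_i\|^2$ over these vectors is at most $2r\theta_j^2$. The mean of $\|G_{t_j}u_i\|^2$ over them is then at most $(2+4r)\theta_j^2$, and Jensen's inequality gives
$$M_{t_j}\geqslant(j/m)\,\theta_j^{-r}e^{-1-2r}=25^re^{-1-2r}.$$
By Doob's maximal inequality, the last condition in (7) fails with probability at most $2e(e^2/25)^r<1/4$. □

**Theorem 1** *Suppose Assumption 1 holds and $d=d(\mathcal K)<\infty$. There is $c>0$, depending only on $\mathcal K$, such that for every continuously differentiable $F$ and every point $x^*$ with $m\geqslant1$ kinks, some smoothing is consistent at $x^*$ and satisfies*
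$$\omega_{(j)}\geqslant c\,(j/m)^{1/d}\,\bar\omega\qquad(1\leqslant j\leqslant m).$$

*Proof:* Fix a $\mathcal K$-vector $W_0\in\mathbb R^d$ with norm $N$. Choose $G$ satisfying (7) for $r=d$ and $u_i=a_i/\|a_i\|$, $i\in I$. For $i\in I$, let $w_i=N(Ga_i)$ and let $\rho_i$ be the density of $(Ga_i)\cdot W_0/w_i$. Smooth the other components arbitrarily. Lemma 2 applies with $W=G^{\mathrm T}W_0$. Since $\omega_i=N(Gu_i)$, the bound follows from (7) and the equivalence of norms on $\mathbb R^d$. □

These weights depend on $x^*$. The following method computes them at its iterates instead.

**Assumption 2** All components use one kernel, which is the density of a coordinate of a rotation invariant random vector $W_0\in\mathbb R^r$, $r\geqslant3$.

By Lemma 1, every kernel qualifies with $r=3$. A *reset at $x$* consists of the following operations.

- Set $\hat x=x$ and increase a counter $\nu$ by one.
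- Choose $G$ satisfying (7) for the normalized nonzero vectors among the $\nabla g_i(\hat x)$. Take $G=0$ if there are none.
- Set $w_i=\|G\nabla g_i(\hat x)\|$ if $\nabla g_i(\hat x)\ne0$, and $w_i=1$ otherwise. Set $\mu=2^{-\nu}w/\|w\|$.

By Lemma 3, sampling finds $G$ in at most four trials on average.

**Algorithm 1**

*Step 0:* Choose $x_0$, $\sigma\in(0,1)$ and $\tau>0$. Set $k=\nu=0$ and reset at $x_0$.

*Step 1:* Stop if $H(x_k)=0$. Otherwise set $J_k=H_\mu'(x_k)$, $q_k=\nabla\Phi_\mu(x_k)$ and $\lambda_k=\|H(x_k)\|^{\delta_k}$, with any $\delta_k\in(0,2]$.

*Step 2:* Solve
$$(J_k^{\mathrm T}J_k+\lambda_k\mathrm{Id})s_{k1}=-q_k,\qquad(J_k^{\mathrm T}J_k+\lambda_k\mathrm{Id})s_{k2}=-J_k^{\mathrm T}H_\mu(x_k+s_{k1}).$$
Set $s_k=s_{k1}+s_{k2}$ if $q_k\cdot s_{k2}\leqslant0$, and $s_k=s_{k1}$ otherwise.

*Step 3:* Let $t_k$ be the largest of $1,\frac12,\frac14,\dots$ with $\Phi_\mu(x_k+t_ks_k)\leqslant\Phi_\mu(x_k)+\sigma t_k\,q_k\cdot s_k$. Set $x_{k+1}=x_k+t_ks_k$.

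*Step 4:* If $\|q_k\|\leqslant\tau$, halve $\tau$ and reset at $x_{k+1}$. Otherwise, reset at $x_{k+1}$ if $\|x_{k+1}-\hat x\|>\tau$. Increase $k$ by one and go to Step 1.

Step 3 is well defined, because either $q_k\cdot s_k<0$ or $q_k=s_k=0$.

**Theorem 2** *Suppose $F$ is continuously differentiable and Assumption 2 holds. Every accumulation point $x^*$ of an infinite sequence generated by Algorithm 1 satisfies $0\in\partial_{\mathrm{Cl}}\Phi(x^*)$.*

*Proof:* Suppose that $0\notin\partial_{\mathrm{Cl}}\Phi(x^*)$. Then $H(x^*)\ne0$. Write $\mu^k,\tau_k,\hat x_k,G_k$ for the values in use at iteration $k$, and note that $\|x_k-\hat x_k\|\leqslant\tau_k$.

(i) Let $\Delta_k=\Phi_{\mu^k}(x_k)-\Phi_{\mu^k}(x_{k+1})\geqslant0$. The $\nu$-th reset changes $\|H_\mu(x)\|$ by at most $2^{1-\nu}$. Hence $\|H_{\mu^k}(x_k)\|$ is bounded, the changes in the merit value caused by resets are summable, and $\sum_k\Delta_k<\infty$.

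(ii) We claim that there are a closed ball $B$ centered at $x^*$ and $\eta>0$ such that $\|q_k\|\geqslant\eta$ for all large $k$ with $x_k\in B$. This is clear if $\tau$ is halved only finitely often.

Otherwise $\tau_k\to0$ and $\mu^k\to0$. If the claim fails, then along a subsequence $x_k\to x^*$, $q_k\to0$, $\hat x_k\to x^*$ and $G_k\to G$. For $i\in I$, the weights converge to $\|Ga_i\|$, which is positive by (7). Lemma 2 with $W=G^{\mathrm T}W_0$, together with (3), gives $0\in\partial_{\mathrm{Cl}}\Phi(x^*)$, a contradiction.

(iii) Shrink $B$ so that $H\ne0$ on it. For $x_k\in B$, the quantities $J_k$, $q_k$, $\lambda_k$ and $1/\lambda_k$ are bounded. By (6), the maps $H_\mu$ are Lipschitz on bounded sets, uniformly in $\mu$. Step 2 therefore gives constants $c',C'>0$ with
$$q_k\cdot s_k\leqslant-c'\|q_k\|^2,\qquad\|s_k\|\leqslant C'\|q_k\| .$$
Thus $\Delta_k\geqslant(\sigma c'\eta/C')\|x_{k+1}-x_k\|$ for large $k$ with $x_k\in B$. By (i), the steps that start in $B$ have finite total length. Since $x^*$ is an accumulation point, the sequence eventually stays in $B$ and converges to $x^*$.

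Now $\|q_k\|\geqslant\eta$ for all large $k$, so $\tau$ is eventually constant. Successive reset points are then more than $\tau$ apart, so $\mu$ is eventually constant too. As $\Delta_k\to0$, we have $t_k\to0$, and the trial step $2t_k$ was rejected for large $k$. The mean value theorem and the continuity of $\nabla\Phi_\mu$ give $(1-\sigma)|q_k\cdot s_k|\to0$. This contradicts $|q_k\cdot s_k|\geqslant c'\eta^2$. □

**Remark 1** The two linear systems in Step 2 are those of [1, 4]. Theorem 2 obtains the stationarity conclusion sought in [1] for a modified method and for every kernel. No local rate is claimed.

## LOWER BOUND FOR THE SMOOTHING PARAMETERS

In this section, we show that Theorem 1 is sharp. Throughout, Assumption 1 holds, $d=d(\mathcal K)<\infty$ and $r=d+1$.

The idea is as follows. Consistency forces the smoothed derivatives to be probabilities of half-spaces under one random vector in $\mathbb R^r$. Its marginals cannot all resemble kernels, so it must be very thin in some direction. The kinks whose normals are near that direction then have narrow bands.

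We first describe the problems. Let $A\in\mathbb R^{m\times p}$ have nonzero rows $a_i$, and let $c\in\mathbb R^m$ and $c_0\in\mathbb R^p$. Write $x=(z+(2,\dots,2),\,y)\in\mathbb R^p\times\mathbb R^m$. Denote by $\mathrm{LCP}(A,c,c_0)$ the problem with
$$F_1=1+c\cdot y+c_0\cdot z,\qquad F_2=\dots=F_p=0,\qquad F_{p+i}=y_i-a_i\cdot z .$$
Put $\gamma=1/(1+\|c\|^2)$, and let $x^*$ be given by $z=0$, $y=-\gamma c$. Then $g_1(x^*),\dots,g_p(x^*)\geqslant1$ and $g_{p+i}=a_i\cdot z$. The kinks are thus the last $m$ components, and we index their kernels and weights by the rows of $A$. Near $x^*$,
$$H=\big(1+c\cdot y+c_0\cdot z,\ 0,\dots,0,\ y-(Az)_+\big). \tag{8}$$

Let $Q(A)$ be the convex hull of the *patterns* $(\mathbf 1[a_i\cdot z>0])_i$, where $z$ ranges over the vectors with all $a_i\cdot z\ne0$. A smoothing is *admissible at* $\zeta\in\mathbb R^p$ if
$$\Pi(\zeta):=\big(P_i(a_i\cdot\zeta/w_i)\big)_i\in Q(A).$$
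The last $m$ rows of an element of $\partial_{\mathrm{Cl}}H(x^*)$ are $(-\pi_ia_i,e_i)$ with $\pi\in Q(A)$. Those of $H'_{\varepsilon w}$ at $z=\varepsilon\zeta$ have the same form with $\pi=\Pi(\zeta)$. Hence *consistency at $x^*$ implies admissibility at every $\zeta$*.

**Lemma 4** *Let $A$ have nonzero rows $a_i\in\mathbb R^p$, and let $Z,w_0>0$. There are $u_1,\dots,u_p\in\mathbb R^p$ of norm at most one with the following property. Let $\hat A$ be any matrix with nonzero rows that include all $(a_i,0)$ and all $(u_l,1)$. Suppose a smoothing of $\hat A$ gives weights at least $w_0$ to these $p$ rows $(u_l,1)$, and its restriction to $A$ is not admissible at some $\zeta$ with $\|\zeta\|\leqslant Z$. Then there are $c,c_0$ such that $\mathrm{LCP}(\hat A,c,c_0)$ is solvable and $x^*$ is a spurious limit, however the components without a kink are smoothed.*

*Proof:* Fix a unit vector $v$ with all $a_i\cdot v\ne0$. Let $u_p=0$, and let $u_1,\dots,u_{p-1}$ be a basis of $v^\perp$ with norms at most $\min\{1,w_0/(16LZ)\}$. The vectors $(u_l,1)$ span the orthogonal complement of $\hat v=(v,0)$.

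(i) *Choice of $c$ and $c_0$.* Choose $\beta$ with $\beta\cdot\Pi(\zeta)>\beta^*:=\max_{\pi\in Q(A)}\beta\cdot\pi$. The function $\chi(t)=\beta\cdot\Pi(\zeta+tv)$ is Lipschitz. As $t\to-\infty$, the vector $\Pi(\zeta+tv)$ tends to the pattern of $-v$, so $\lim_{t\to-\infty}\chi(t)\leqslant\beta^*<\chi(0)$. Hence $\chi>\beta^*$ and $\chi'>0$ on a set of positive measure. Fix $t$ in this set such that every $P_i$ is differentiable at its argument, and put $\bar\zeta=(\zeta+tv,0)$.

Denote the rows of $\hat A$ by $\hat a_i$. Set $c_i=\beta_i/(a_i\cdot v)$ for the rows coming from $A$, $c_i=T>0$ for the $p$ rows $(u_l,1)$, and $c_i=0$ for all others. Define
$$\Psi_i(\zeta')=w_i\psi_i(\hat a_i\cdot\zeta'/w_i),\qquad f(\zeta')=c\cdot\Psi(\zeta')+c_0\cdot\zeta',$$
where $c_0$ is chosen so that $\nabla f(\bar\zeta)=0$.

The part of $f$ coming from $A$ is twice differentiable at $\bar\zeta$. Its Hessian $S$ satisfies $\hat v^{\mathrm T}S\hat v=\chi'(t)>0$. For the row $(u_l,1)$, with weight $w_l'$, the argument of $\psi$ at $\bar\zeta$ is $u_l\cdot\zeta/w_l'$, which has absolute value at most $1/(16L)$. By (5),
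$$f(\bar\zeta+h)-f(\bar\zeta)\geqslant\tfrac12h^{\mathrm T}Sh+T\sum_l\frac{((u_l,1)\cdot h)^2}{32w_l'}+o(\|h\|^2).$$
The sum vanishes only on the line through $\hat v$, where $S$ is positive. For large $T$ the quadratic form is therefore positive definite, and $\bar\zeta$ is a strict local minimizer of $f$.

Every $\pi\in Q(\hat A)$ restricts to a point of $Q(A)$. Hence
$$\hat v\cdot\Big(c_0+\sum_ic_i\pi_i\hat a_i\Big)\leqslant\beta^*-\chi(t)<0\qquad\text{for all }\pi\in Q(\hat A). \tag{9}$$
Taking the pattern of a point near $\hat v$ shows that $c\cdot(\hat A\hat v)_++c_0\cdot\hat v<0$. Multiply $(c,c_0)$ by a positive number so that this quantity equals $-1$. This preserves the strict minimizer and the negative sign in (9). Now $z=\hat v$, $y=(\hat A\hat v)_+$ solves the LCP.

(ii) *The point $x^*$ is not stationary.* We have $H(x^*)=(\gamma,0,\dots,0,-\gamma c)$. By (3) and (8), the $z$-part of each element of $\partial_{\mathrm{Cl}}\Phi(x^*)$ is $\gamma(c_0+\sum_ic_i\pi_i\hat a_i)$ for some $\pi\in Q(\hat A)$. It is nonzero by (9).

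(iii) *Local minimizers.* Use coordinates $(\zeta',y')$ defined by
$$z=\varepsilon\zeta',\qquad y=-\gamma c+\varepsilon\Psi(\zeta')+\sqrt\varepsilon\,y' .$$
The last components of $H_{\varepsilon w}$ equal $-\gamma c+\sqrt\varepsilon y'$. Smoothing changes the components without a kink by $o(\varepsilon)$. So the first component is $\gamma+\sqrt\varepsilon\,c\cdot y'+\varepsilon f(\zeta')+o(\varepsilon)$, and the remaining ones are $o(\varepsilon)$. The terms of order $\sqrt\varepsilon$ in $\Phi_{\varepsilon w}$ cancel, and
$$\frac{\Phi_{\varepsilon w}-\gamma/2}{\varepsilon}\ \longrightarrow\ \tfrac12\|y'\|^2+\tfrac12(c\cdot y')^2+\gamma f(\zeta')$$
uniformly on compact sets. The limit has a strict local minimum at $(\bar\zeta,0)$. For small $\varepsilon$, the minimum of $\Phi_{\varepsilon w}$ over a fixed small closed ball around this point is thus attained in the interior. The corresponding local minimizers converge to $x^*$. □

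The next lemma makes the absence of $\mathcal K$-vectors in $\mathbb R^r$ robust. It uses the classical normalization by a basis of nearly maximal determinant, due to Auerbach.

**Lemma 5** *There is $\eta_0>0$ such that every random vector $U\in\mathbb R^r$ has a unit vector $a$ with*
$$\sup_t|\Pr(a\cdot U<t)-P(t/N)|>\eta_0\qquad\text{for all kernels in $\mathcal K$ and all }N>0 .$$

*Proof:* Otherwise, for every $k$ there is $U_k$ such that each unit vector $a$ has a kernel and a scale $N_k(a)$ for which the supremum is at most $1/k$. Since kernels are even, we may choose $N_k$ even and extend it by $N_k(ta)=|t|N_k(a)$. By (4), for $a\ne0$ and $t>0$,
$$\Pr\big(|a\cdot U_k|>tN_k(a)\big)\leqslant\frac1t+\frac2k,\qquad\Pr\big(|a\cdot U_k|\leqslant tN_k(a)\big)\leqslant2Lt+\frac2k . \tag{10}$$
Let $k\geqslant16r$ and $a=v_1+\dots+v_r$. The first inequality with $t=8r$ shows that $|a\cdot U_k|\leqslant8r\sum_lN_k(v_l)$ with probability at least $3/4$. The second, with $t=1/(4L)$, then gives
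$$N_k(v_1+\dots+v_r)\leqslant32rL\sum_lN_k(v_l). \tag{11}$$

For fixed $k$, expansion in the standard basis and (11) show that $N_k(b)\to0$ as $b\to0$. If unit vectors $b_j\to b$ had $N_k(b_j)\to0$, then (11) would give $N_k(b)=0$, which is impossible. So the set $\{N_k=1\}$ is bounded.

Choose $v_1,\dots,v_r$ in this set whose determinant has at least half the largest possible absolute value. Cramer's rule and (11) give
$$\tfrac12\|\alpha\|_\infty\leqslant N_k\Big(\sum_l\alpha_lv_l\Big)\leqslant32rL\|\alpha\|_1 . \tag{12}$$
By (10), the vectors $W_k=(v_l\cdot U_k)_l$ form a tight sequence. Let $W$ be a subsequential limit in distribution. For each $\alpha\ne0$, the scales in (12) and the corresponding kernels converge along a further subsequence. Hence $\alpha\cdot W$ is a positive multiple of a variable with density in $\mathcal K$. So $W$ is a $\mathcal K$-vector in $\mathbb R^{d+1}$, a contradiction. □

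We now construct an arrangement of hyperplanes. Put $\kappa=3r+1$ and $C_1=4\sqrt\kappa$. Fix $\eta\in(0,1/16]$ such that $1/\eta$ is an integer and $(2L+2)\eta\leqslant\eta_0$. Fix an integer $M\geqslant1+24L/\eta$, and set
$$R_0=2rC_1/\eta,\qquad R=\sqrt r\,R_0,\qquad h_l=2^{-l}R,\qquad\mathcal B=\eta\mathbb Z\cap[-M,M].$$
Let $\mathcal N_l$ be a maximal $\eta2^{-l}$-separated subset of the unit sphere of $\mathbb R^r$. For an integer $J\geqslant0$, form the following list of pairs $(a_i,b_i)\in\mathbb R^r\times\mathbb R$:

- the $2r$ *box pairs* $(e_1,\pm R_0),\dots,(e_r,\pm R_0)$;
- for each $0\leqslant l\leqslant J$ and $a\in\mathcal N_l$, the *pencil* of pairs $(a,h_lb)$, $b\in\mathcal B$.

The sphere has dimension $d$, so $|\mathcal N_l|=O(2^{ld})$. The list thus has fewer than $C_22^{Jd}$ pairs, where $C_2$ depends only on $\mathcal K$.

In the next lemma, weights may vanish. Put $D_i(t)=P_i(t/w_i)$ if $w_i>0$, and $D_i(t)=(1+\operatorname{sgn}t)/2$ if $w_i=0$. In both cases $D_i(-t)=1-D_i(t)$, and $D_i$ determines $w_i$ as its first absolute moment. For $t>0$, (4) gives
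$$D_i(t)\geqslant1-\frac{w_i}{2t},\qquad\qquad D_i(t)\geqslant\frac58\ \Longrightarrow\ w_i\leqslant8Lt . \tag{13}$$

**Lemma 6** *There are constants $l_0\in\mathbb N$ and $c_3,C_3>0$, depending only on $\mathcal K$, with the following property. Give the pairs kernels in $\mathcal K$ and weights $w_i\geqslant0$, with $w_i\leqslant C_1$ for the box pairs. Suppose that for every $z\in\mathbb R^r$ and $\sigma\in\{0,1\}$ there is a random vector $U\in\mathbb R^r$ with*
$$\Pr(a_i\cdot U<b_i)=D_i(a_i\cdot z+\sigma b_i)\qquad\text{for all }i. \tag{14}$$
*Then, for each $l_0\leqslant l\leqslant J$, at least $c_32^{(J-l)d}$ pairs have weight at most $C_32^{-l}$.*

*Proof:* (i) *Two consequences of (14).* If two pairs of one pencil have $b_i<b_{i'}$, then (14) with $\sigma=0$ gives $D_i(t)\leqslant D_{i'}(t)$ for all $t$. Replacing $t$ by $-t$ gives equality. Thus all pairs of a pencil share one function $D$ and one weight.

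If $\sigma=1$ and $\|z\|\leqslant R_0/2$, the box pairs and (13) give
$$\Pr(\|U\|>R)\leqslant2rC_1/R_0=\eta . \tag{15}$$

(ii) *Some pencil of level $J$ has weight less than $h_J$.* Let $U$ correspond to $z=0$, $\sigma=1$. For a unit vector $a$, write $\Gamma_a(t)=\Pr(a\cdot U<t)$. Let $a^l$ be a point of $\mathcal N_l$ nearest to $a$, and let $D^l$ and $w^l$ belong to its pencil. When $\|U\|\leqslant R$, we have $|(a-a^l)\cdot U|\leqslant\eta h_l$. Therefore
$$\Gamma_a\big(h_l(b-\eta)\big)-\eta\leqslant D^l(h_lb)\leqslant\Gamma_a\big(h_l(b+\eta)\big)+\eta\qquad(b\in\mathcal B). \tag{16}$$
Taking $b=6$ and using (13), we obtain
$$\Gamma_a(5h_l)\geqslant\tfrac34-\eta\ \Longrightarrow\ w^l\leqslant48Lh_l . \tag{17}$$

Suppose every pencil of level $J$ has weight at least $h_J$. Given $a$, let $l$ be the first level with $w^l\geqslant h_l$. The hypothesis of (17) holds at this level. For $l=0$ this follows from (15). For $l>0$, we have $D^{l-1}(2h_{l-1})\geqslant3/4$ by (13), and we apply (16) at level $l-1$ with $b=2$. Hence
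$$h_l\leqslant w^l\leqslant48Lh_l .$$

The function $E(t)=D^l(h_lt)$ is therefore $L$-Lipschitz, and $E(1-M)=1-E(M-1)\leqslant\eta$. For $|t|\leqslant M-1$, apply (16) at points of $\mathcal B$ in $[t+\eta,t+2\eta]$ and in $[t-2\eta,t-\eta]$. This gives $|\Gamma_a(h_lt)-E(t)|\leqslant(2L+1)\eta$. By monotonicity,
$$|\Gamma_a(h_lt)-E(t)|\leqslant(2L+2)\eta\leqslant\eta_0\qquad\text{for all }t\in\mathbb R.$$
Since $a$ was arbitrary, this contradicts Lemma 5.

(iii) *Many pencils are narrow.* Let $a\in\mathcal N_J$ be the direction found in (ii). By (13) and (14), $\Gamma_a(2h_J)\geqslant3/4$. So (17) gives $w^l\leqslant48Lh_l$ at every level $l\leqslant J$.

Put $K=96L+1$, and choose $l_0$ with $Kh_{l_0}\leqslant R_0/2$. For $l_0\leqslant l\leqslant J$, let $U'$ satisfy (14) with $z=Kh_la^l$ and $\sigma=1$. The pair $(a^l,-h_l)$ gives
$$\Pr(a^l\cdot U'<-h_l)=D^l(96Lh_l)\geqslant3/4 .$$
Let $a'\in\mathcal N_J$ satisfy $\|a'-a^l\|\leqslant2^{-l}$, and let $D'$ and $w'$ belong to its pencil of level $J$. If $a^l\cdot U'<-h_l$ and $\|U'\|\leqslant R$, then $a'\cdot U'<0$. Using the pair $(a',0)$ and (15), we get
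$$D'(Kh_l)\geqslant D'(a'\cdot z)=\Pr(a'\cdot U'<0)\geqslant\tfrac34-\eta\geqslant\tfrac58 .$$
By (13), $w'\leqslant8LKR\,2^{-l}$.

The spherical caps of radius $\eta2^{-J}$ around these points $a'$ cover the cap of radius $2^{-l-1}$ around $a^l$. Comparing areas shows that there are at least $c_32^{(J-l)d}$ such points. □

**Theorem 3** *Suppose Assumption 1 holds and $d=d(\mathcal K)<\infty$. There are $C$ and $m_0$, depending only on $\mathcal K$, such that for every $m\geqslant m_0$ there is a matrix $\hat A\in\mathbb R^{m\times(d+3)}$, with row norms in $[1,2]$, that has the following property. Give its rows any kernels in $\mathcal K$ and any positive weights such that*
$$\omega_{(j)}>C\,(j/m)^{1/d}\,\bar\omega\qquad\text{for at least one }j\leqslant m/2 . \tag{18}$$
*Then, however the other $d+3$ components are smoothed:*

*(a) for every $c,c_0$, the smoothing of $\mathrm{LCP}(\hat A,c,c_0)$ is not consistent at $x^*$;*

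*(b) for some $c,c_0$, this problem is solvable and $x^*$ is a spurious limit.*

*Proof:* Let $J$ be the largest integer with $C_22^{Jd}\leqslant m/2$, so that $2^{-J}=O(m^{-1/d})$. Take $m_0\geqslant2\kappa$ so large that $J\geqslant l_0$. For an integer $k\geqslant\max_i|b_i|$, let $A_k$ be the matrix with rows $(a_i,b_i/k)\in\mathbb R^{r+1}$ and one further row $(0,1)$. Rescaling the last variable shows that $Q(A_k)$ does not depend on $k$.

(i) *Choice of $k$.* We claim that some $k$ has the following property.

> (∗) Suppose a smoothing of $A_k$ has all weights at most $2\sqrt m$, has box weights at most $C_1$, and is admissible at every $\zeta$ with $\|\zeta\|\leqslant k^2$. Then, for each $l_0\leqslant l\leqslant J$, at least $c_32^{(J-l)d}$ of its weights are at most $2C_32^{-l}$.

Otherwise, choose a counterexample for each $k$. Pass to a subsequence along which all kernels and weights converge, and define the functions $D_i$ from the limits.

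Fix $\sigma\in\{0,1\}$ and $z$ with all $a_i\cdot z+\sigma b_i\ne0$. For large $k$, the smoothings are admissible at $\zeta_k=(z,\sigma k+\sqrt k)$. The coordinate of $\Pi(\zeta_k)$ for pair $i$ tends to $D_i(a_i\cdot z+\sigma b_i)$, and the coordinate for the row $(0,1)$ tends to $1$. The limit is therefore a convex combination of patterns of points whose last coordinate is positive. On the pairs, such a pattern has the form $(\mathbf 1[a_i\cdot u<b_i])_i$ with $u\in\mathbb R^r$. This proves (14) for such $z$.

For any other $z$, take $v$ with all $a_i\cdot v\ne0$, and average the limits at $z+tv$ and $z-tv$ as $t\downarrow0$. The convex hull of the patterns is closed, and each $D_i$ is the mean of its one-sided limits. So (14) holds for this $z$ as well.

Lemma 6 now applies to the limiting weights. Its conclusion contradicts the choice of the counterexamples for large $k$. This proves the claim.

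(ii) *The matrix.* Fix $k$ satisfying (∗). Apply Lemma 4 to $A=A_k$ with $p=r+1$, $Z=k^2$ and $w_0=m^{-1/d}$. Append a zero coordinate to the rows of $A_k$.

The matrix $\hat A$ contains one copy of each of these rows other than the box rows. This uses at most $m/2$ rows. Fill the remaining positions, as evenly as possible, with copies of the $2r$ box rows and the $r+1$ rows $(u_l,1)$. Each of these $\kappa$ rows occurs at least $m/(4\kappa)$ times. There are $r+2=d+3$ columns, and all row norms lie in $[1,2]$.

(iii) *Failure of admissibility.* Consider any smoothing of $\hat A$. Rescaling $\varepsilon$, we may assume that $\bar\omega=1$. Then $\omega_i\leqslant w_i\leqslant2\omega_i\leqslant2\sqrt m$, and
$$\omega_{(j)}\leqslant\sqrt2\qquad(j\leqslant m/2). \tag{19}$$
Each box row has a copy with $\omega_i^2\leqslant4\kappa$, and hence with $w_i\leqslant C_1$. Selecting these copies gives a smoothing of $A_k$.

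Suppose this smoothing is admissible at every $\zeta$ with $\|\zeta\|\leqslant k^2$, and let $j\leqslant m/2$. If $j\leqslant c_32^{(J-l_0)d}$, take the largest $l\leqslant J$ with $c_32^{(J-l)d}\geqslant j$. Either $l=J$ or $c_32^{(J-l-1)d}<j$. In both cases $2^{-l}=O((j/m)^{1/d})$, and (∗) gives
$$\omega_{(j)}\leqslant2C_32^{-l}=O\big((j/m)^{1/d}\big).$$
If $j>c_32^{(J-l_0)d}$, then $j/m$ is bounded below, and (19) gives the same order.

All implied constants depend only on $\mathcal K$. Choose $C\geqslant1$ larger than these constants and such that $(\sqrt2/C)^d\leqslant1/(4\kappa)$. Under (18), the smoothing of $A_k$ then fails to be admissible at some $\zeta$ with $\|\zeta\|\leqslant k^2$. So the smoothing of $\hat A$ is not admissible at $(\zeta,0)$. This proves (a).

(iv) *The spurious limit.* By (19), an index $j$ satisfying (18) is less than $m/(4\kappa)$. Also $\omega_{(j)}>m^{-1/d}$. Hence fewer than $m/(4\kappa)$ rows have weight below $w_0$, and each row $(u_l,1)$ has a copy of weight at least $w_0$. Lemma 4, applied with these copies, proves (b). □

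**Remark 2** The results in [7, 8] give sufficient conditions for consistency of a prescribed smoothing. Theorem 3 gives a necessary condition on all choices of kernels and weights at once. In (a), one LCP defeats every choice satisfying (18), including choices made with full knowledge of that LCP. In (b), the kinks are fixed first, and only the affine function $F_1$ is chosen after their smoothing.

**Remark 3** On these problems, kink $i$ has smoothing error $\varepsilon w_i/2$ at $x^*$. Its largest curvature is $\|\rho_i\|_\infty\|\hat a_i\|^2/(\varepsilon w_i)$, and $\|\rho_i\|_\infty\geqslant1/4$ because $\mathbb E|\xi_i|=1$. With a common parameter, the root mean square error of the kinks times their largest curvature is at most $2L$. For every consistent smoothing, it is at least $m^{1/d}/(8C)$.

## EXAMPLES

In this section, we give an explicit spurious limit and compute the exponent for several kernels.

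**Example 1** (CHKS with a common parameter) Let
$$F(x)=(6x_1-x_2-26,\ \ 25x_1-4x_2-130)^{\mathrm T}.$$
Put $a=(-5,1)^{\mathrm T}$, $v=(1,5)^{\mathrm T}$ and $u=a\cdot x+26$. Then $a\cdot v=0$ and $H(x)=x-u_+v$. The map $H$ has the Lipschitz inverse $h\mapsto h+(a\cdot h+26)_+v$. Thus $(26,130)^{\mathrm T}$ is the unique solution, and $\|H\|$ provides a global error bound.

Use the CHKS function with $\mu=(\varepsilon,\varepsilon)$, as in [1]. In the coordinates $\zeta=u/\varepsilon$ and $\beta=v\cdot H_\mu(x)$,
$$\Phi_\mu=\frac{\beta^2+(26+\varepsilon f(\zeta))^2}{52},\qquad f(\zeta)=\frac{\sqrt{1+25\zeta^2}-5\sqrt{1+\zeta^2}}2-\zeta .$$
We have $f'(0)<0<f'(1/5)$, and $f''>0$ on $[0,1/5]$. So $f$ has a strict local minimizer $\bar\zeta\in(0,1/5)$. For small $\varepsilon$, the point $(\zeta,\beta)=(\bar\zeta,0)$ is a strict local minimizer of $\Phi_\mu$.

These points converge to $x^*=(5,-1)^{\mathrm T}$, where (3) gives $\partial_{\mathrm{Cl}}\Phi(x^*)=\{(5,-1)^{\mathrm T}\}$. This disproves Lemma 4 of [1]. We make no assertion here about the iterates of the algorithm in [1].

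**Example 2** (CHKS with separate parameters) Let $Z\in\mathbb R^n$ and $Z'\in\mathbb R^2$ be independent standard normal vectors. The multivariate Student vector $Z/\|Z'\|$ is rotation invariant, and its coordinates have the CHKS density $\frac12(1+t^2)^{-3/2}$. Hence $d=\infty$ and Theorem 3 does not apply. Indeed, Lemma 2 shows that the weights $w_i=\|a_i\|$ are consistent. In contrast, Lemma 1 and Theorem 3 show that no fixed compactly supported kernel is consistent on all problems with $\bar\omega/\omega_{(1)}$ bounded. This includes every truncation of the CHKS kernel.

**Example 3** (Huber and Epanechnikov kernels) For an integer $k\geqslant3$, let $\rho^{(k)}$ be the kernel obtained by rescaling the density proportional to $(1-t^2)^{(k-3)/2}$ on $(-1,1)$. This density is that of a coordinate of a uniform point on the unit sphere of $\mathbb R^k$, so $d\geqslant k$. Its variance is $1/k$, so Lemma 1 gives $d=k$.

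The optimal worst-case ratio $\bar\omega/\omega_{(1)}$ thus has order $m^{1/3}$ for the Huber kernel $\rho^{(3)}$, and order $m^{1/5}$ for the Epanechnikov kernel $\rho^{(5)}$. With $r=k$, each reset of Algorithm 1 produces widths that obey the bound of Theorem 1 over the components with $\nabla g_i(\hat x)\ne0$.

**Example 4** (Free choice of kernels) Fix $\Lambda\geqslant3$ and $L\geqslant\max\{1,\rho^{(\lfloor\Lambda\rfloor)}(0)\}$. Let $\mathcal K$ consist of all compactly supported kernels that are bounded by $L$ and supported within $\sqrt\Lambda$ standard deviations of zero. Since $\mathbb E|\xi|=1$, they are all supported in $[-\Lambda,\Lambda]$. Their moments therefore pass to limits, and $\mathcal K$ is closed.

The family contains $\rho^{(\lfloor\Lambda\rfloor)}$, so Lemma 1 gives $d(\mathcal K)=\lfloor\Lambda\rfloor$. Choosing a separate kernel from this family for each component thus gains at most a constant factor, in the worst case, over using $\rho^{(\lfloor\Lambda\rfloor)}$ everywhere.

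## CONCLUSION

For kernel families that satisfy Assumption 1 and have finite dimension $d$, the optimal worst-case widths of a Clarke consistent smoothing follow the power law (2). On the matrices of Theorem 3, exceeding this profile by a large constant factor at any index $j\leqslant m/2$ allows spurious limits of local minimizers for a solvable LCP. A random projection attains the profile, and recomputing it along the iterates gives a two-step LM method with Clarke stationary accumulation points.

The constant in the lower bound comes from a compactness argument and is not explicit. We have not determined its dependence on $d$, which would be needed to treat kernels that change with the size of the problem.
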